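# Tight error bounds for fast nonlinear embeddings via structured matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choromanski and Fagan proposed a structured algorithm for estimating multivariate nonlinear functions of $m$ Gaussian projections of $n$-dimensional points. Their guarantee covers datasets of size $N\le e^{O(\log^2 n)}$, needs $n$ to be large as an unspecified function of $m$, and depends on the stability of the nonlinearity. We remove these restrictions and determine the worst-case error of the same algorithm. Fix the number of arguments and let $n\le N\le\exp(\sqrt n/\log^6n)$. For every orthogonal $\mathcal P$-model of bounded unicoherence, every measurable nonlinearity and every aggregating function with differences at most $1/m$, the error is with high probability at most a constant times
$$\min\Big\{1,\ \sqrt{\frac{\log N}{m}}+\frac{m\log N}{n}\Big\}.$$
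We prove a matching lower bound for circulant and Toeplitz matrices. The second term is caused by non-additive aggregation, and for averages we prove a bound without it.

## 1 Introduction

Many similarity measures are estimated by projecting data onto Gaussian directions, applying a pointwise nonlinearity and aggregating the results. A structured projection, such as a circulant or Toeplitz matrix, reduces the cost from $O(mn)$ to $O(n\log n)$. Its rows are dependent, and one wants to know how much accuracy this dependence costs.

Choromanski and Fagan [CF] posed this question in great generality. Their matrices come from the $\mathcal P$-model (see also [CS]), their functions have $k$ arguments, and the coordinates are combined by a function $\Psi$ that need not be an average. The failure probability in their main theorem contains the term $2nk\binom Nk e^{-\log^2(n)/8}$, so it applies only to quasi-polynomial datasets. The theorem also involves chromatic numbers of certain graphs and the sensitivity of the nonlinearity to perturbations, and it gives no explicit range for $m$. Bojarski et al. [B+] later compared structured and unstructured probabilities of unions of a few convex sets, with a failure term of the same form.

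Other subsequent work concerns averages. For angular distance, Oymak [O] showed that a circulant scheme achieves accuracy $\varepsilon$ with $O(\varepsilon^{-3}\log N)$ rows when $\log N\lesssim\varepsilon^2n^{1/3}/\log n$. Dirksen and Stollenwerk [DS] proved variance bounds and analyzed a median of independent blocks. Cherapanamjeri and Nelson [CN] treated averages of Lipschitz functions over stacked Hadamard transforms. Dirksen, Mendelson and Stollenwerk [DMS] encoded Euclidean distances for nearly exponential datasets with a double circulant matrix. Mahabadi, Silwal and Wagner [MSW] obtained near-subgaussian tails for Fastfood features from the Brascamp–Lieb inequality.

For general $\Psi$, Zou and Vershynin [ZV] proved a bounded-differences inequality for Gaussian vectors with nonsingular covariance. It controls fluctuations about the mean under the correlated law. In our problem the covariance can be singular, and that mean can differ from the quantity being estimated.

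In this paper we prove an explicit bound for every orthogonal $\mathcal P$-model, with no chromatic number and no regularity assumption on the nonlinearity, and we show that it is tight. In the worst case, circulant matrices retain the unstructured error rate precisely up to $m\asymp(n^2/\log N)^{1/3}$, and the largest datasets they can handle have $\log N=n^{1/2+o(1)}$. To our knowledge, neither the upper nor the lower bound was known.

The rest of the paper has three parts:

- Section 2 recalls the structured mechanism;
- Section 3 states and discusses the results, and Section 4 concludes;
- the Appendix contains the proofs.

## 2 The structured mechanism

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1,|\cdot|_\infty$ for entrywise norms. The operator, Frobenius and Schatten norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_r}$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Throughout, $n\ge4$ and $1\le k,m\le n$. The setting is that of [CF].

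### 2.1 Problem formulation

Let $f:\mathbb R\to\mathbb R$, $\beta:\mathbb R^k\to\mathbb R$ and $\Psi:\mathbb R^m\to\mathbb R$ be Borel functions. For a tuple $\mathbf v=(v^1,\dots,v^k)$ of vectors in $\mathbb R^n$, put
$$B^{\mathbf v}(r)=\beta\big(f(\langle r,v^1\rangle),\dots,f(\langle r,v^k\rangle)\big),\qquad \Lambda_f(\mathbf v)=\mathbb E\,\Psi\big(B^{\mathbf v}(r^1),\dots,B^{\mathbf v}(r^m)\big),$$
where the $r^i$ are independent standard Gaussian vectors.

Let $\rho_i$ be the supremum of the change in $\Psi$ caused by changing its $i$th argument, when all arguments range over the values of $\beta(f(\cdot),\dots,f(\cdot))$. Write $\rho=(\rho_1,\dots,\rho_m)$.

### 2.2 Structured linear projections

An *orthogonal $\mathcal P$-model* is a sequence of matrices $P_1,\dots,P_m\in\mathbb R^{t\times n}$ with $P_i^\top P_i=I_n$. This combines the normalization and orthogonality conditions assumed in the main theorem of [CF]. The structured matrix $A$ has rows $g^\top P_i$, where $g\sim\mathcal N(0,I_t)$. The only parameter of the model that we need is its *unicoherence*
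$$\tilde\mu=\max_{i<j}\sum_{l=1}^n|\langle P_ie_l,P_je_l\rangle|,$$
taken to be $0$ if $m=1$. Circulant, skew-circulant, Toeplitz and Hankel matrices have $\tilde\mu=0$.

### 2.3 The algorithm

Let $H$ be an orthogonal matrix with entries $\pm n^{-1/2}$. Let $D_0,D_1$ be diagonal matrices of uniform signs, with all signs and $g$ independent. The estimate $\widehat\Lambda_f(\mathbf v)$ is $\Psi(B^{\mathbf v}(a^1),\dots,B^{\mathbf v}(a^m))$, where the $a^i$ are the rows of $AD_1HD_0$. For a fixed dataset $\mathcal X\subset\mathbb R^n$, let
$$\mathrm{err}(\mathcal X)=\max_{\mathbf v\in\mathcal X^k}\big|\widehat\Lambda_f(\mathbf v)-\Lambda_f(\mathbf v)\big|.$$

## 3 Theoretical results

Let $\mathcal X$ have at most $N$ points, where $N\ge2$, and let $0<\delta\le1/2$. Define
$$p=k\log N+\log\frac1\delta,\qquad \eta=\frac{m(p+\log n)}n,$$
$$L=1+\eta\Big(k\tilde\mu+k\log^4n+\log\frac1\delta\Big),\qquad R=Lp+km(1+\tilde\mu)^2\eta^2 .$$

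**Theorem 1.** *For every orthogonal $\mathcal P$-model and all Borel $f,\beta,\Psi$ with $|\rho|<\infty$, with probability at least $1-\delta$,*
$$\mathrm{err}(\mathcal X)\le C|\rho|\sqrt R .$$

For independent rows, McDiarmid's inequality gives $C|\rho|\sqrt p$. In the regime of [CF], where $m,k$ are fixed, $n\to\infty$, $p=O(\log^2n)$ and $\tilde\mu=o(n/\log^2n)$, we have $R=(1+o(1))p$. Theorem 1 therefore recovers the unstructured bound there, without the perturbation terms of [CF].

The theorem reaches much further. Suppose $k,\tilde\mu=O(1)$, $\rho_i\le1/m$, $N\ge n$ and $\delta=1/n$. It then reads
$$\mathrm{err}(\mathcal X)=O\Big(\sqrt{\frac{\log N}m}+\frac{m\log N}n+\frac{\log N\,\log^2n}{\sqrt n}\Big).\tag{1}$$
The first two terms sum to at least $(\log^2N/n)^{1/3}$, so they dominate the third whenever $\log N\le\sqrt n/\log^6n$. Since the error never exceeds $\sum_i\rho_i\le1$, this gives the bound in the abstract. Both terms are necessary.

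**Theorem 2.** *Let $n$ be a sufficiently large power of two, $H$ the Walsh–Hadamard matrix, and $A$ the Gaussian circulant or Toeplitz matrix with $m$ consecutive rows. Let $k=1$ and $N\ge n$. There are Borel $f,\beta,\Psi$ with $\rho_i\le1/m$ and a dataset of at most $N$ points such that, with probability at least $c$,*
$$\mathrm{err}(\mathcal X)\ge c\min\Big\{1,\sqrt{\frac{\log N}m}+\frac{m\log N}n\Big\}.$$

The example for the second term uses $f=\sin$ and a convex $\Psi$. The lower bound extends to any fixed $k$ by letting $\beta$ ignore its other arguments.

For these matrices and $n\le N\le\exp(\sqrt n/\log^6n)$, the best worst-case accuracy is thus $\Theta\big((\log^2N/n)^{1/3}\big)$, attained at $m\asymp(n^2/\log N)^{1/3}$. If $\log N\ge\sqrt n$, no choice of $m$ gives worst-case error $o(1)$.

The main theorem of [CF] also treats averages of unbounded functions, under a condition on their Legendre transforms that implies subexponential tails. We improve this part as well.

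**Theorem 3.** *Consider any orthogonal $\mathcal P$-model, and let $\Psi$ be the average. Suppose $\mathbb E\exp(|B^{\mathbf v}(r^1)-\Lambda_f(\mathbf v)|/K)\le2$ for all $\mathbf v\in\mathcal X^k$. With probability at least $1-\delta$,*
$$\mathrm{err}(\mathcal X)\le CK\Big(\sqrt{\frac{Lp}m}+\frac{(L+\eta p)p}m\Big).$$
*If $|B^{\mathbf v}-\Lambda_f(\mathbf v)|\le K$ for all $\mathbf v$, the bound is $CK\sqrt{Lp/m}$.*

For bounded averages, the middle term of (1) therefore disappears. Under the assumptions of (1), every kernel $\mathbb E f(\langle r,v^1\rangle)f(\langle r,v^2\rangle)$ with measurable $|f|\le1$ is estimated to accuracy $\varepsilon<1$ with $O(\varepsilon^{-2}\log N)$ rows, provided $\log N\le c\varepsilon\sqrt n/\log^2n$. This includes the angular kernel.

We briefly describe the proof of Theorem 1. Given the signs, the projections are jointly Gaussian. The analysis in [CF] compares each such Gaussian law with the independent one. We instead compare their *mixture over $D_1$* with the independent law, and the leading correlations cancel. Two kinds of exceptional eigenvalues obstruct this comparison. We handle small ones by resampling a few coordinates. For large ones, a single event for $g$, shared by the whole dataset, keeps the output small in the corresponding eigenspaces.

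## 4 Conclusions

We determined, up to constant factors, the worst-case error of the structured mechanism of [CF] for a fixed number of arguments, bounded unicoherence and $n\le N\le\exp(\sqrt n/\log^6n)$. We do not claim that the dependence on $k$, $\tilde\mu$ or $\delta$ is optimal, or that the third term of (1) is necessary. Theorem 2 concerns the worst $f$ and $\Psi$, and particular functions can behave better.

## A Proof of Theorem 1

We first list the known inequalities that we use. Here $d,d'$ are independent uniform sign vectors, $Z$ is a standard Gaussian vector, and $\xi$ is a vector of either kind.

**(F1) Concentration [T1, V].** If $\mathcal K$ is closed and convex and $\mathbb P[d\in\mathcal K]\ge1/2$, then $\mathbb P[\operatorname{dist}(d,\mathcal K)>u]\le2e^{-u^2/16}$. A $1$-Lipschitz function of $Z$ exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. Consequently, for a matrix $T$, a seminorm $\mathsf N\le|\cdot|$ and $u\ge1$,
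$$\mathbb P\big[\mathsf N(T\xi)>C\|T\|(\mathbb E\,\mathsf N(Z)+\sqrt u)\big]\le e^{-u}.\tag{2}$$
Indeed, Jensen's inequality gives $\mathbb E\,\mathsf N(T\xi)\le\sqrt{\pi/2}\,\|T\|\,\mathbb E\,\mathsf N(Z)$. For signs, take $\mathcal K=\{x:\mathsf N(Tx)\le2\mathbb E\,\mathsf N(Td)\}$.

**(F2) Matrix series [Tr, LP].** For $a\times b$ matrices $A_l$, let $A_{\rm row}$ and $A_{\rm col}$ be their horizontal and vertical concatenations. Then
$$\mathbb E\Big\|\sum_l\xi_lA_l\Big\|\le\sqrt{2\log(a+b)}\,\max\{\|A_{\rm row}\|,\|A_{\rm col}\|\},$$
$$\mathbb E\Big\|\sum_l d_lA_l\Big\|_{S_6}^6\le C\big(\|A_{\rm row}\|_{S_6}^6+\|A_{\rm col}\|_{S_6}^6\big).$$

**(F3) Suprema [KMR, Theorem 3.5(a), with Dudley's bound].** If a bounded set $\mathcal A$ of matrices has operator-norm covering numbers $\operatorname{cov}(u)$, then
$$\mathbb E\sup_{Q\in\mathcal A}|Q\xi|\le C\Big(\sup_{Q\in\mathcal A}\|Q\|_F+\int_0^\infty\sqrt{\log \operatorname{cov}(u)}\,du\Big).$$

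**(F4) Decoupling and Hanson–Wright [V, Chapter 6].** For convex $F$,
$$\mathbb EF\Big(\sum_{l\ne l'}d_ld_{l'}A_{ll'}\Big)\le\mathbb EF\Big(4\sum_{l,l'}d_ld'_{l'}A_{ll'}\Big).$$
For symmetric $G$ with $\|G\|\le c$, we have $\mathbb E\exp(d^\top Gd-\operatorname{tr}G)\le\exp(C\|G\|_F^2)$.

**(F5) Self-bounding functions [BLM].** Let $d^{(l)}$ be $d$ with its $l$th sign flipped. If $\Phi\ge0$ and $\sum_l(\Phi(d)-\Phi(d^{(l)}))_+^2\le a\Phi(d)$ for all $d$, then
$$\mathbb P[\Phi>\mathbb E\Phi+u]\le\exp\Big(-\frac{u^2}{4a\,\mathbb E\Phi+2au}\Big).$$

We say that a bound holds *w.h.p.* if its failure probability can be made at most $e^{-p}/a$, for any prescribed absolute constant $a$, by enlarging the constants in the bound. We only intersect a bounded number of such events for each tuple.

### A.1 Reduction to one subspace

By projecting $g$ onto the span of all columns of the $P_i$, we may assume $t\le n^2$. Fix a tuple $\mathbf v$, and choose $X\in\mathbb R^{n\times k}$ with orthonormal columns whose span contains it. Set
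$$W=HD_0X,\qquad D_1=\operatorname{diag}(d),\qquad Y=AD_1W,\qquad M=mk.$$
We identify $\mathbb R^{m\times k}$ with $\mathbb R^M$, write $\gamma$ for its standard Gaussian measure, and write $Y_i$ and $w_l$ for the rows of $Y$ and $W$.

There is a Borel function $F$ with $B^{\mathbf v}(r)=F(X^\top r)$. With $\Theta(y)=\Psi(F(y_1),\dots,F(y_m))$, we have $\widehat\Lambda_f(\mathbf v)=\Theta(Y)$ and $\Lambda_f(\mathbf v)=\int\Theta\,d\gamma$.

The first assertion below is the flattening property of [AC].

**Lemma 4.** *W.h.p., $\max_l|w_l|^2\le\theta:=C(p+\log n)/n$, and*
$$W=W^\circ+H\operatorname{diag}(h)X,$$
*where $\|W^\circ\|\le1$, $|W^\circ|_\infty\le C\sqrt{\log n/n}$, $|h|\le C\sqrt p$ and $|h|_\infty\le2$.*

*Proof.* Each $w_l\in\mathbb R^k$ is the image of the diagonal of $D_0$ under a matrix of norm $n^{-1/2}$. Apply (2), a union bound over $l$, and $k\le Cp$.

For the decomposition, apply (F1) to
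$$\mathcal K=\{x\in[-1,1]^n:|H\operatorname{diag}(x)X|_\infty\le C\sqrt{\log n/n}\}.$$
This set has probability at least $1/2$ by Hoeffding's inequality and a union bound over $nk\le n^2$ entries. ∎

From now on we condition on such a $D_0$. Define $S_l:\mathbb R^M\to\mathbb R^t$ by $S_lV=\sum_i\langle V_i,w_l\rangle P_ie_l$, and put
$$S(x)=\sum_lx_lS_l,\qquad S=S(d),\qquad\Sigma=S^\top S,\qquad T=[S_1^\top g,\dots,S_n^\top g].$$
Then $Y=S^\top g=Td$. Given $d$, we have $Y\sim\mathcal N(0,\Sigma)$. The diagonal $k\times k$ blocks of $\Sigma$ equal $W^\top D_1P_i^\top P_iD_1W=I_k$.

The identities $P_i^\top P_i=I$ give, for the Frobenius inner product,
$$\langle S_l,S_{l'}\rangle=m|w_l|^2\mathbf 1_{l=l'},\qquad \sum_lS_lS_l^\top\preceq\theta\sum_iP_iP_i^\top\preceq m\theta I.\tag{3}$$
The $(i,j)$ block of $\sum_lS_l^\top S_l$ is $\sum_l\langle P_ie_l,P_je_l\rangle w_lw_l^\top$. It equals $I_k$ if $i=j$ and has Frobenius norm at most $\tilde\mu\theta$ otherwise. Hence
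$$\bar\Delta:=\sum_lS_l^\top S_l-I\quad\text{satisfies}\quad\|\bar\Delta\|_F\le m\tilde\mu\theta.\tag{4}$$

### A.2 Large eigenvalues

For $u\in\mathbb R^{m\times n}$ with rows $u_i$, let $Q(u)=\sum_i\operatorname{diag}(u_i)P_i^\top$. Then
$$T^\top V=Q(VW^\top)g,\qquad SV=Q(VW^\top)^\top d.\tag{5}$$

**Lemma 5.** *Let $U\in\mathbb R^{n\times s}$ with $s\le n$, $\|U\|\le1$ and $|U|_\infty\le\tau$. For $\sigma>0$, let*
$$\mathcal A=\{Q(aU^\top):a\in\mathbb R^{m\times s},\ \|a\|_F\le2,\ |a|_1\le\sigma/\tau\}.$$
*Every member of $\mathcal A$ has operator norm at most $\sigma$. Both $\mathbb E\sup_{\mathcal A}|Qg|$ and $\mathbb E\sup_{\mathcal A}|Q^\top d|$ are at most $C(1+\sigma\sqrt{\tilde\mu}+\sigma\log^2n)$.*

*Proof.* The set $\mathcal A$ lies in the convex hull of the at most $2n^2$ matrices $\pm(\sigma/\tau)\operatorname{diag}(Ue_j)P_i^\top$, each of norm at most $\sigma$. For $u=aU^\top$,
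$$\|Q(u)\|_F^2=\sum_{l,i,j}u_{il}u_{jl}\langle P_ie_l,P_je_l\rangle\le\|u\|_F^2+\tilde\mu\Big(\sum_i|u_i|_\infty\Big)^2\le4+\tilde\mu\sigma^2.$$

We bound covering numbers by Maurey's sampling argument, as in [KMR]. By symmetrization and (F2), every point of the convex hull is within $C\sigma\sqrt{\log n/j}$ of an average of $j$ generators. Thus $\log\operatorname{cov}(x)\le C(\sigma/x)^2\log^2n$ for $x\le\sigma$. A volume comparison also gives $\log\operatorname{cov}(x)\le n^2\log(3\sigma/x)$.

Use the first bound for $x\ge\sigma/n$ and the second for smaller $x$. The integral in (F3) is then at most $C\sigma\log^2n$. Transposition changes none of these estimates. ∎

**Lemma 6.** *There is an event $\Omega$ of probability at least $1-\delta/2$, depending only on $g$ and not on the tuple, on which $\|T\|\le C\sqrt L$ w.h.p. Moreover, $\mathbb E_d\|S\|\le C\sqrt L$.*

*Proof.* Apply Lemma 5 with $U=H$, $\tau=n^{-1/2}$ and $\sigma=C\sqrt{mp/n}\le C\sqrt\eta$. This family does not depend on the tuple, and its supremum is $\sigma$-Lipschitz in $g$. So $\Omega=\{\sup_{\mathcal A}|Qg|\le C\sqrt L\}$ has probability at least $1-\delta/2$.

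Let $\|V\|_F\le1$. By Lemma 4, $VW^\top=V(W^\circ)^\top+aH^\top$ with $a=VX^\top\operatorname{diag}(h)$. We have $\|a\|_F\le2$ and
$$|a|_1\le\sqrt m\,|h|\,\|VX^\top\|_F\le C\sqrt{mp}.$$
On $\Omega$, the term $aH^\top$ therefore contributes at most $C\sqrt L$ to $|T^\top V|$ in (5).

For the other term, apply Lemma 5 with $U=W^\circ$ and $\sigma=C\sqrt{mk\log n/n}$, using $|V|_1\le\sqrt{mk}$. Here $\sigma^2\le Ck\eta$ and $\sigma^2p\le Ck\eta\log n$. By Gaussian concentration, the supremum is at most $C\sqrt L$ w.h.p.

The bound on $\mathbb E_d\|S\|$ follows from (5) and Lemma 5 with $U=W$ and $\sigma=\sqrt{mk\theta}\le C\sqrt{k\eta}$. ∎

Fix $\lambda=CL\ge1$ so that $\mathbb E_d\|S\|\le\sqrt\lambda/4$. Let $\Pi$ be the spectral projection of $\Sigma$ for eigenvalues above $\lambda$, and let $z=\Pi Y$.

**Lemma 7.** *On $\Omega$, w.h.p., $|z|^2\le CLp$ and $\operatorname{tr}(\Pi\Sigma)\le C\eta p$.*

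*Proof.* Define two seminorms, which depend on neither $g$ nor $d$:
$$\|b\|_*=\sup_{|x|\le1}|S(x)b|,\qquad\mathsf N(y)=\inf_b\big(|y-b|+\sqrt{p/\lambda}\,\|b\|_*\big).$$
The Gaussian matrix $G=[S_1Z,\dots,S_nZ]$ has norm $\|Z\|_*$. By (3), both $\mathbb EGG^\top$ and $\mathbb EG^\top G$ have norm at most $m\theta$. So (F2) gives $\mathbb E\|Z\|_*\le C\sqrt{\eta\log n}\le C\sqrt\lambda$, and hence $\mathbb E\,\mathsf N(Z)\le C\sqrt p$.

Apply (2) to $Y=Td$ given $g$, and to $Y-z=(I-\Pi)S^\top g$ given $d$. By Lemma 6 and the definition of $\Pi$, both matrices have norm at most $C\sqrt L$. Thus $\mathsf N(z)\le C\sqrt{Lp}$ w.h.p. on $\Omega$.

By Markov's inequality and (F1), w.h.p. $d=d^\circ+x$ with $\|S(d^\circ)\|\le\sqrt\lambda/2$ and $|x|\le C\sqrt p$. For every $b$ we then have
$$\sqrt\lambda\,|\Pi b|\le|Sb|\le\tfrac12\sqrt\lambda\,|b|+C\sqrt p\,\|b\|_*.$$
Since $|z|\le|\Pi b|+|z-b|$ and $|b|\le|z|+|z-b|$, this yields
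$$\tfrac12|z|\le\tfrac32|z-b|+C\sqrt{p/\lambda}\,\|b\|_*.$$
Taking the infimum over $b$ gives $|z|\le C\mathsf N(z)\le C\sqrt{Lp}$.

Finally, every eigenvector $v$ of $\Sigma$ in the range of $\Pi$ satisfies $|S(x)v|\ge|Sv|/2$. Therefore $\operatorname{tr}(\Pi\Sigma)\le4\|S(x)\|_F^2\le4m\theta|x|^2\le C\eta p$. ∎

### A.3 The mixture over the signs

Put
$$\kappa=(1+\tilde\mu)m\theta,\qquad R_0=p+M\kappa^2,\qquad\Delta=\Sigma-I.$$
In this subsection we assume that $\kappa$ is below a small absolute constant. Lemmas 8 and 9 hold for any $p\ge1$ and any fixed $W$ with orthonormal columns and $\max_l|w_l|^2\le\theta$. We use this generality in Appendix B.

Let $\varphi(x)=x^6$ for $|x|\le1$ and $\varphi(x)=6|x|-5$ otherwise. This function is convex and continuously differentiable. It satisfies $\varphi(x)\le x^6$ and $(1+|x|)\varphi'(x)^2\le72\varphi(x)$. Set $\Phi(d)=\operatorname{tr}\varphi(\Delta)$.

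**Lemma 8.** *W.h.p., $d$ belongs to $\mathcal G=\{d:\Phi(d)\le C\kappa R_0\}$.*

*Proof.* We first bound the mean. We have $\Delta-\bar\Delta=\sum_{l\ne l'}d_ld_{l'}S_l^\top S_{l'}$. Decouple by (F4) and apply (F2) twice, a device from [HP]. This bounds $\mathbb E\|\Delta-\bar\Delta\|_{S_6}^6$ by $C$ times the sum of $\|\cdot\|_{S_6}^6$ over four arrangements of the blocks $S_l^\top S_{l'}$. In these arrangements, each of $l,l'$ indexes either block rows or block columns.

By (3), each arrangement has squared Frobenius norm $\operatorname{tr}\big[(\sum_lS_lS_l^\top)^2\big]\le\kappa M$. We claim that each has operator norm at most $\sqrt{2\kappa}$.

- For the single block row and the single block column, the squared norm is $\|\sum_lS_l^\top(\sum_{l'}S_{l'}S_{l'}^\top)S_l\|\le2\kappa$, by (3) and (4).
- If $l$ indexes rows and $l'$ indexes columns, the norm is $\|\sum_lS_lS_l^\top\|\le\kappa$.
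- In the remaining case, evaluate the bilinear form at $(V^{l'})_{l'}$ and $(U^l)_l$, with $V^{l'},U^l\in\mathbb R^{m\times k}$. It equals
$$\sum_{l,l'}\langle S_lV^{l'},S_{l'}U^l\rangle=\sum_{i,j}\sum_{l,l'}(P_i^\top P_j)_{ll'}\,\langle w_l\otimes U^l_j,\ V_i^{l'}\otimes w_{l'}\rangle.$$
Since $\|P_i^\top P_j\|\le1$, the inner sum is at most $\theta(\sum_l|U_j^l|^2)^{1/2}(\sum_{l'}|V_i^{l'}|^2)^{1/2}$. Summing over $i,j$ shows that the norm is at most $m\theta\le\kappa$.

The inequality $\|\cdot\|_{S_6}^6\le\|\cdot\|^4\|\cdot\|_F^2$ and (4) now give $\mathbb E\Phi\le CM\kappa^3$.

Flipping $d_l$ replaces $S$ by $S-2d_lS_l$. Convexity of $\operatorname{tr}\varphi$ gives
$$\Phi(d)-\Phi(d^{(l)})\le4d_l\langle S_l,S\varphi'(\Delta)\rangle-4\langle S_l,S_l\varphi'(\Delta)\rangle.$$
By (3), the $S_l$ are orthogonal with squared Frobenius norms at most $\kappa$. Apply Bessel's inequality to the first term, and Cauchy–Schwarz and (4) to the second. We obtain
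$$\sum_l(\Phi(d)-\Phi(d^{(l)}))_+^2\le C\kappa\operatorname{tr}\big[(\Sigma+I)\varphi'(\Delta)^2\big]\le C\kappa\,\Phi(d).$$
By (F5), $\Phi\le C(\mathbb E\Phi+\kappa p)\le C\kappa R_0$ w.h.p. ∎

Write $\phi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$. The next proof starts from a second-moment identity that is standard in covariance testing; see, for example, [HRS].

**Lemma 9.** *For each $d\in\mathcal G$, let $\tilde\Delta(d)$ be a symmetric matrix with*
$$\|\tilde\Delta\|\le\tfrac12,\qquad\|\tilde\Delta\|_{S_6}^6+\|\Delta-\tilde\Delta\|_{S_1}\le C\kappa R_0.\tag{6}$$
*Then $q=\mathbb E_d[\mathbf 1_{\mathcal G}\,\phi_{I+\tilde\Delta}/\phi_I]$ satisfies $\int q^2d\gamma\le e^{CR_0}$.*

*Proof.* Put $\Delta_1=\tilde\Delta(d)$ and $\Delta_2=\tilde\Delta(d')$, where $d,d'\in\mathcal G$. Gaussian integration gives
$$\int\frac{\phi_{I+\Delta_1}\phi_{I+\Delta_2}}{\phi_I}=\det(I-\Delta_1\Delta_2)^{-1/2}\le\exp\Big(\tfrac12\operatorname{tr}(\Delta_1\Delta_2)+\|\Delta_1\Delta_2\|_F^2\Big).$$
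For the inequality, expand the logarithm and use $|\operatorname{tr}(\Delta_1\Delta_2)^j|\le4^{2-j}\|\Delta_1\Delta_2\|_F^2$ for $j\ge2$.

Hölder's inequality and $M\kappa^2\le R_0$ give
$$\|\Delta_1\Delta_2\|_F^2\le\|\Delta_1\|_{S_4}^2\|\Delta_2\|_{S_4}^2\le CM^{1/3}(\kappa R_0)^{2/3}\le CR_0,$$
$$\kappa\|\Delta_2\|_F^2\le C\kappa M^{2/3}(\kappa R_0)^{1/3}\le CR_0.$$

Fix $d'\in\mathcal G$, and define the symmetric matrix $G_{ll'}=\langle S_l,S_{l'}\Delta_2\rangle$. By (6),
$$\operatorname{tr}(\Delta_1\Delta_2)\le\operatorname{tr}(\Delta(d)\Delta_2)+CR_0=d^\top Gd-\operatorname{tr}G+\operatorname{tr}(\bar\Delta\Delta_2)+CR_0.$$
By (4), $\operatorname{tr}(\bar\Delta\Delta_2)\le\kappa\|\Delta_2\|_F\le CR_0$.

Since $\|S(x)\|_F^2\le\kappa|x|^2$, we have $\|G\|\le\kappa$. Bessel's inequality and (4) give
$$\|G\|_F^2\le\kappa\sum_{l'}\|S_{l'}\Delta_2\|_F^2\le2\kappa\|\Delta_2\|_F^2\le CR_0.$$
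Drop the restriction $d\in\mathcal G$ and integrate over $d$ using (F4). Integrating over $d'$ finishes the proof. ∎

We return to the value of $\theta$ from Lemma 4, for which $R_0\le CR$. Since $\Sigma$ may be singular, we modify $Y$ before comparing its law with $\gamma$.

**Lemma 10.** *On an extended probability space there are a random vector $Y'$ and an event $\mathcal E$, holding w.h.p. on $\Omega$, with the following properties. On $\mathcal E$, the vectors $Y$ and $Y'$ differ in at most $C\kappa R_0$ coordinates. For every Borel set $\mathcal B$,*
$$\mathbb P[\mathcal E,\ Y'\in\mathcal B]\le e^{CR}\sqrt{\gamma(\mathcal B)}.$$

*Proof.* Fix $d\in\mathcal G$. Let the columns of $U\in\mathbb R^{M\times r}$ be an orthonormal basis for the eigenspaces of $\Sigma$ with eigenvalues below $1/2$. Then $r\le64\Phi$ and $\Sigma\succeq\frac12(I-UU^\top)$. By Cauchy–Binet, some set $J$ of $r$ rows has $\det(U_J)^2\ge\binom Mr^{-1}$. If $r=0$, take $J=\emptyset$.

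Let $\Gamma$ be the coordinate projection onto $J^c$. Put $Y'=\Gamma Y+(I-\Gamma)Z$ with an independent standard Gaussian $Z$. Given $d$, its covariance is $\Sigma'=I+\Gamma\Delta\Gamma$.

The principal submatrix of $\Sigma$ on $J^c$ dominates $\frac12(I-U_{J^c}U_{J^c}^\top)$. The matrix in parentheses has eigenvalues in $[0,1]$ and determinant $\det(I_r-U_{J^c}^\top U_{J^c})=\det(U_J)^2$. Hence the eigenvalues $s_j$ of $\Sigma'$ are positive and
$$\sum_{s_j<1/2}\log\frac1{2s_j}\le\log\binom Mr\le CM^{1/3}r^{2/3}\le CR_0.\tag{7}$$

Obtain $\tilde\Delta$ by clipping the eigenvalues of $\Gamma\Delta\Gamma$ to $[-\frac12,\frac12]$. Multiplication by projections does not increase singular values, so $\operatorname{tr}\varphi(\Gamma\Delta\Gamma)\le\Phi$. It follows that $\|\tilde\Delta\|_{S_6}^6\le\Phi$ and $\|\Gamma\Delta\Gamma-\tilde\Delta\|_{S_1}\le32\Phi$.

Also, $\Delta-\Gamma\Delta\Gamma=(I-\Gamma)\Delta+\Gamma\Delta(I-\Gamma)$. Each summand has rank at most $r$ and singular values dominated by those of $\Delta$. Since $|x|\le1+\varphi(x)$, each has $S_1$ norm at most $r+\Phi$. Thus (6) holds.

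Let $\Pi'$ be the spectral projection of $\Sigma'$ for eigenvalues above $3/2$. Comparing densities in a common eigenbasis and using (7), we get
$$\phi_{\Sigma'}(y)\le\exp\big(CR_0+\tfrac13|\Pi'y|^2\big)\,\phi_{I+\tilde\Delta}(y).\tag{8}$$

Given $d$, the vector $Y'-\Gamma z$ is centered Gaussian with covariance $\Gamma(I-\Pi)\Sigma\Gamma+I-\Gamma$. This matrix is dominated by both $\Sigma'$ and $\lambda I$. Since $\operatorname{tr}(\Pi'\Sigma')\le96\Phi$, Gaussian concentration gives $|\Pi'(Y'-\Gamma z)|^2\le C(\Phi+\lambda p)$ w.h.p.

With Lemmas 7 and 8, this shows that $\mathcal E=\{d\in\mathcal G,\ |\Pi'Y'|^2\le CR\}$ holds w.h.p. on $\Omega$. Finally, (8), Cauchy–Schwarz and Lemma 9 give
$$\mathbb P[\mathcal E,\ Y'\in\mathcal B]\le e^{CR}\int_{\mathcal B}q\,d\gamma\le e^{CR}\sqrt{\gamma(\mathcal B)}.\qquad∎$$

**Proof of Theorem 1.** If $\kappa$ exceeds the small constant of Section A.3, then $R\ge cm$. The deterministic bound $\mathrm{err}(\mathcal X)\le\sum_i\rho_i\le\sqrt m|\rho|$ then suffices.

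Otherwise, let $\mathcal B=\{y:|\Theta(y)-\Lambda_f(\mathbf v)|>a|\rho|\sqrt R\}$. McDiarmid's inequality for the independent rows under $\gamma$ gives $\gamma(\mathcal B)\le2e^{-2a^2R}$. Since $R\ge p$, Lemma 10 shows that $Y'\notin\mathcal B$ w.h.p. on $\Omega$, provided $a$ is a large constant.

On $\mathcal E$, the matrices $Y$ and $Y'$ differ in at most $CR$ rows. By Cauchy–Schwarz, $|\Theta(Y)-\Theta(Y')|\le C|\rho|\sqrt R$.

Including the exceptional event of Lemma 4, the probability that $\Omega$ occurs and the asserted bound fails for $\mathbf v$ is at most $e^{-p}/2$. There are at most $N^k$ tuples, and $N^ke^{-p}=\delta$. Adding $\mathbb P[\Omega^c]\le\delta/2$ completes the proof. ∎

## B Proof of Theorem 2

Let $c_0\le1/4$ be a small constant, chosen below. We may assume $m\le c_0n/2$. For larger $m$, use only the first $m'=\lfloor c_0n/2\rfloor$ rows and multiply $\Psi$ by $m'/m\ge c$.

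Let $s\ge2$ be the largest power of two not exceeding $\min\{\log_2N,c_0n/m\}$. Put $b=n/s$ and $\kappa=m/b$. Then
$$c\min\{1,m\log N/n\}\le\kappa\le c_0.$$
We have $A_{il}=g_{l-i}$, with indices taken modulo $n$ in the circulant case. We use the factorization $H_n=H_s\otimes H_b$ and take $\beta$ to be the identity.

### B.1 The case $m\kappa^2<\log N$

It suffices to produce error $c\min\{1,\sqrt{\log N/m}\}$. Let $v=2^{-1/2}(1,1)\otimes e_1$. For every $D_0$, the vector $HD_0v$ is, up to sign, the normalized indicator of the first or second half of the coordinates. Each successive coordinate of $Y=AD_1HD_0v$ therefore involves a new Gaussian variable. So $Y$ has a density.

Let $f(x)=\lfloor x\rfloor\bmod2$, let $\Psi$ be the average, and take $\mathcal X=\{2^{J+j}v:1\le j\le N\}$. As $J\to\infty$, the Riemann–Lebesgue lemma shows that $2^JY\bmod1$ converges in law to the uniform distribution on $[0,1)^m$. The values $f(2^{J+j}Y_i)$ are its first $N$ binary digits in each coordinate. They converge in law to independent fair bits, and each $\Lambda_f$ tends to $1/2$.

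An average of $m$ fair bits deviates from $1/2$ by at least $u\le1/4$ with probability at least $ce^{-Cmu^2}$. For $u=c\min\{1,\sqrt{\log N/m}\}$, this probability is at least $c/N$. The claim follows by taking $J$ large.

### B.2 The case $m\kappa^2\ge\log N$

Here $m\ge16$, and it suffices to produce error $c\kappa$. For a large constant $K\ge1$, take
$$\mathcal X=\{K^{-1}s^{-1/2}\,\sigma\otimes e_1:\sigma\in\{\pm1\}^s\}.$$
This set has $2^s\le N$ points, all with the same value of $\Lambda_f$. For every $D_0$, one of them is mapped by $HD_0$ to $w/K$, where $w$ is the normalized indicator of $\{1,\dots,b\}$. Such vectors are standard hard inputs for Hadamard preprocessing, and flat vectors on intervals were used against Toeplitz matrices in [FL].

The projection of this point is $Y/K$, where
$$Y_i=b^{-1/2}\sum_{l=1}^bd_lg_{l-i}.$$
Since $b+m\le n$, the indices involved are distinct modulo $n$, so the circulant and Toeplitz cases agree. Let $Z\sim\mathcal N(0,I_m)$.

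**Step 1: a close coupling.** We apply Lemmas 8 and 9 with $W=w$, $\theta=1/b$ and $p=\log N$, so that $R_0\le2m\kappa^2$. For $d\in\mathcal G$, obtain $\tilde\Delta$ by clipping the eigenvalues of $\Delta$ to $[-\frac12,\frac12]$. This satisfies (6). Set $\tilde\Delta=0$ otherwise.

Represent $Y$ in law as $\Sigma^{1/2}Z$, and put $\tilde Y=(I+\tilde\Delta)^{1/2}Z$. We have $(\sqrt x-\sqrt y)^2\le|x-y|$, $\operatorname{tr}\Sigma=m$ and $\mathbb P[\mathcal G^c]\le1/N\le1/m$. Therefore
$$\mathbb E|Y-\tilde Y|^2\le\mathbb E\big[\mathbf 1_{\mathcal G}\|\Delta-\tilde\Delta\|_{S_1}\big]+4m\,\mathbb P[\mathcal G^c]\le CR_0.$$

The density of $\tilde Y$ relative to $\gamma$ is at most $q+1$. Its relative entropy is thus at most $\log\int(q+1)^2d\gamma\le CR_0$. Talagrand's inequality [T2] bounds the squared quadratic Wasserstein distance to $\gamma$ by twice the relative entropy. By the triangle inequality, $Y$ and $Z$ can be coupled so that
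$$\mathbb E|Y-Z|^2\le Cm\kappa^2.\tag{9}$$

**Step 2: a biased statistic.** Let $\mathcal F$ be the real orthonormal Fourier basis of $\mathbb R^m$, and set
$$\psi(y)=|y|^2+\sum_{u\in\mathcal F}\cos\langle y,u\rangle.$$
Fix $u\in\mathcal F$, extend it by zero, and let $a_j=\sum_iu_iu_{i+j}$. At its own frequency, the squared modulus of the Fourier transform of $u$ is at least $m/2$. Hence $\sum_{|j|<m}|a_j|\ge m/2$. Since $a_0=1$, $a_{-j}=a_j$ and $|a_j|\le1$, Cauchy–Schwarz gives $m/32\le\sum_{j\ge1}a_j^2\le m$.

Given $d$, the variable $\langle Y,u\rangle$ is centered Gaussian with variance
$$\nu=1+\frac2b\sum_{1\le l<l'\le b}d_ld_{l'}a_{l'-l}.$$
Thus $\mathbb E\nu=1$, and $\operatorname{Var}\nu=4b^{-2}\sum_{j=1}^{m-1}(b-j)a_j^2$ lies in $[\kappa/16,4\kappa]$. Hypercontractivity for quadratic polynomials in signs gives $\mathbb E|\nu-1|^3\le C\kappa^{3/2}$.

Using $e^x\ge1+x+x^2/2+x^3/6$, we find, for small $c_0$,
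$$\mathbb E\cos\langle Y,u\rangle=\mathbb Ee^{-\nu/2}\ge e^{-1/2}(1+\kappa/256).$$
Since $\mathbb E|Y|^2=m$, it follows that
$$\mathbb E\psi(Y)-\mathbb E\psi(Z)\ge m\kappa/512.\tag{10}$$

**Step 3: enforcing bounded differences.** The Hessian of $\psi$ lies between $I$ and $3I$. The Hessian of its convex conjugate $\psi^*$ therefore lies between $I/3$ and $I$. Define the Lipschitz envelope
$$\psi_K(y)=\max_{|x|_\infty\le K}\big(\langle x,y\rangle-\psi^*(x)\big).$$
Its gradient is the maximizer. This gradient lies in $[-K,K]^m$ and is $3$-Lipschitz.

The unconstrained maximizer is $x_0=\nabla\psi(y)$. The objective at $x$ falls short of its value at $x_0$ by an amount between $|x-x_0|^2/6$ and $|x-x_0|^2/2$. Hence
$$|\nabla\psi_K(y)-\nabla\psi(y)|^2\le3\operatorname{dist}(x_0,[-K,K]^m)^2\le\frac3{K^2}\sum_i|\partial_i\psi(y)|^4.\tag{11}$$
We have $\partial_i\psi(Z)=2Z_i-\sum_uu_i\sin\langle Z,u\rangle$. The sines are independent and symmetric, and $\sum_uu_i^2=1$. So $\mathbb E|\partial_i\psi(Z)|^4\le C$.

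Let $G(y)=\psi_K(K\sin(y/K))-\psi(y)$, with trigonometric functions applied coordinatewise. The gradient of the first term is the coordinatewise product of $\cos(y/K)$ and $\nabla\psi_K(K\sin(y/K))$. It is $4$-Lipschitz, so $\nabla G$ is $7$-Lipschitz. Also,
$$|\nabla G(y)|\le K|\mathbf 1-\cos(y/K)|+3|K\sin(y/K)-y|+|\nabla\psi_K(y)-\nabla\psi(y)|.$$
The bounds $1-\cos x\le x^2/2$ and $|x-\sin x|\le|x|^3/6$, together with (11), give $\mathbb E|\nabla G(Z)|^2\le Cm/K^2$. Taylor's inequality under the coupling (9) now yields
$$|\mathbb EG(Y)-\mathbb EG(Z)|\le\mathbb E\big[|\nabla G(Z)||Y-Z|\big]+\tfrac72\mathbb E|Y-Z|^2\le Cm\kappa(K^{-1}+\kappa).$$
This $C$ depends on neither $K$ nor $c_0$. Choose $K$ large and $c_0$ small, so that the right side is at most half the bound in (10).

**Step 4: conclusion.** Take $f=\sin$ and $\Psi(x)=\psi_K(Kx)/(2K^2m)$. This function is convex, and its differences on $[-1,1]^m$ are at most $1/m$. The signed error at the selected data point is
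$$\zeta=\Psi(\sin(Y/K))-\mathbb E\Psi(\sin(Z/K)).$$
Steps 2 and 3 give $\mathbb E\zeta\ge c\kappa$.

The map $y\mapsto\Psi(\sin(y/K))$ is $m^{-1/2}$-Lipschitz. By (9) and Gaussian concentration, $\mathbb E\zeta^2\le C(\kappa^2+1/m)\le C\kappa^2$. The Paley–Zygmund inequality gives $\mathbb P[|\zeta|\ge c\kappa]\ge c$. ∎

## C Proof of Theorem 3

We use the following form of the Brascamp–Lieb inequality [CDP, Theorem 1]. Let $(\xi_i)$ be centered jointly Gaussian vectors whose covariance is at most $\alpha$ times its block-diagonal part. Then, for nonnegative measurable $h_i$,
$$\mathbb E\prod_ih_i(\xi_i)\le\prod_i\big(\mathbb Eh_i(\xi_i)^\alpha\big)^{1/\alpha}.\tag{12}$$
Its use in a Chernoff bound for structured features appears in [MSW]. We apply it after conditioning on the large eigenspaces.

Keep the notation of Sections A.1 and A.2, which did not require $\kappa$ to be small. Subtract $\Lambda_f(\mathbf v)$ from $F$. For the standard Gaussian measure $\gamma_k$ on $\mathbb R^k$, the hypothesis gives
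$$\int e^{xF}d\gamma_k\le e^{Cx^2K^2}\qquad\text{for }|x|\le c/K.$$

Condition on $D_0$, $d$ and $z$, at values satisfying the bounds of Lemma 7. The vector $Y-z$ is centered Gaussian with covariance $(I-\Pi)\Sigma\preceq\lambda I$. If $\Xi_i$ is the $i$th diagonal block of $\Pi\Sigma$, the conditional law of $Y_i$ is $\nu_i=\mathcal N(z_i,I-\Xi_i)$.

Let $\mathcal I=\{i:\operatorname{tr}\Xi_i\le1/2\}$. Its complement has at most $C\eta p$ elements. For $i\in\mathcal I$, Gaussian integration gives
$$\int\Big(\frac{d\nu_i}{d\gamma_k}\Big)^2d\gamma_k=\det(I-\Xi_i^2)^{-1/2}\,e^{z_i^\top(I+\Xi_i)^{-1}z_i}\le e^{\operatorname{tr}\Xi_i+|z_i|^2}.$$

Apply (12) to the rows in $\mathcal I$ with $\alpha=2\lambda$. Then use Cauchy–Schwarz to pass from $\nu_i$ to $\gamma_k$. For $|x|\le c/(\lambda K)$, the conditional expectation satisfies
$$\log\mathbb E\exp\Big(x\sum_{i\in\mathcal I}F(Y_i)\Big)\le\frac1{4\lambda}\sum_{i\in\mathcal I}\big(C\lambda^2x^2K^2+\operatorname{tr}\Xi_i+|z_i|^2\big)\le Cm\lambda x^2K^2+Cp.$$
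By Chernoff's bound, $|\sum_{i\in\mathcal I}F(Y_i)|\le CK(\sqrt{mLp}+Lp)$ w.h.p.

For the remaining rows, condition only on $D_0$ and $d$. These determine $\mathcal I$, and each $Y_i$ then has law $\gamma_k$. By the triangle inequality for the subexponential norm, $|\sum_{i\notin\mathcal I}F(Y_i)|\le CK\eta p^2$ w.h.p. Divide by $m$ and take the same union bound as for Theorem 1. This proves the first assertion.

If $|F|\le K$, the subexponential hypothesis holds with $2K$, and the remaining rows contribute at most $CK\eta p\le CKLp$. The error is then at most $CK(\sqrt{Lp/m}+Lp/m)$. It is also at most $K$, and these two bounds together give the second assertion. ∎
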